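# Replacing the Alber Projection by the Metric Projection Can Square the Complexity of Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a 2-uniformly convex and uniformly smooth Banach space, $O(1/\varepsilon)$ generalized Alber projections suffice to solve a monotone Lipschitz variational inequality on a bounded set with gap $\varepsilon$. We study what remains of this bound when the set is available only through the metric projection. Let the set lie in the unit ball, and let the operator $A$ be affine, monotone and 1-Lipschitz, with $\|A0\|\le M$, $M\ge1$. In $L_p[0,1]$, $1<p<2$, the best worst-case gap after $N$ metric projections is
$$\min\{N^{-1/2},\ M^{2/p-1}N^{1/p-3/2}\}$$
up to constants depending on $p$. The lower bound holds for all methods, including randomized ones, even if the operator is known in advance. Without a bound on $M$, which the Alber projection does not need, the complexity is therefore $\Theta(1/\varepsilon^2)$ for every $p\in(1,2)$. We also prove a dichotomy for affine problems with unrestricted $M$ in $L_2([0,1];X)$, where $X$ is separable, 2-uniformly convex and uniformly smooth. The complexity is $\Theta(1/\varepsilon)$ if the norm of $X$ is 2-uniformly smooth, and $\Theta(1/\varepsilon^2)$ otherwise.

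**Keywords**

variational inequality, metric projection, Alber projection, gap function, lower complexity bound, operator extrapolation, 2-uniformly convex Banach space

## 1. Introduction

Equilibrium models, saddle point problems and obstacle problems lead to the variational inequality
$$\text{find } x\in C:\quad \langle Ax,y-x\rangle\ge0\quad\forall y\in C, \tag{1}$$
with a monotone operator $A$ and a convex set $C$. In a Hilbert space, the methods of Korpelevich [1], Popov [2], Tseng [3], and Malitsky and Tam [4] access $C$ only by projecting onto it. The complexity estimate $O(1/\varepsilon)$ in terms of the gap function goes back to Nemirovski [5].

In a Banach space there are two natural projections: the nearest point map $P_C$ and Alber's generalized projection $\Pi_C$ [6]. Denysov and Semenov [7] proved $O(1/\varepsilon)$ estimates for three algorithms built on $\Pi_C$ in 2-uniformly convex and uniformly smooth spaces. For a set in the unit ball and a 1-Lipschitz operator, their Corollary 3 gives
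$$\operatorname{Gap}\le \mu/N \tag{2}$$
after $N$ generalized projections, where $\mu$ depends only on the space. The size of the operator's values plays no role in (2).

They name the computation of $\Pi_C$ as an obstacle to applications. It is natural to try to remove it by obtaining (2) with nearest points instead. We show that this is impossible in general, and we determine the loss.

Let $\operatorname{Err}_N(E,M)$ be the best worst-case gap after $N$ metric projections onto an unknown convex subset of the unit ball of $E$. The operators are affine, monotone and 1-Lipschitz, with $\|A0\|\le M$, $M\ge1$. We prove that
$$\operatorname{Err}_N(L_p[0,1],M)\asymp\min\{N^{-1/2},\ M^{2/p-1}N^{1/p-3/2}\},\qquad 1<p<2, \tag{3}$$
with constants depending only on $p$. For $M=1$ the complexity is thus $\varepsilon^{-2p/(3p-2)}$. For unrestricted $M$, as in (2), it is $\varepsilon^{-2}$, however close $p$ is to 2.

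The same jump occurs in Bochner spaces. Let $E=L_2([0,1];X)$, with $X$ separable, 2-uniformly convex and uniformly smooth. We prove that $\sup_M\operatorname{Err}_N(E,M)$ has order $1/N$ if $X$ is 2-uniformly smooth, and order $1/\sqrt N$ otherwise.

The classical lower bounds [8, 9] hide the operator and count its evaluations. The recent bounds [10] for methods with linearized constraints also count evaluations. For Lipschitz operators these results give $\Omega(1/\varepsilon)$, and they do not distinguish between the two projections. In convex minimization, calls to a set oracle have been bounded below for linear minimization [11] and for sparse projections [12]. We know of no published lower bound that separates $P_C$ from $\Pi_C$ for problem (1).

The closest earlier algorithmic result is due to Juditsky and Nemirovski [13], who solve affine problems at the rate $N^{-1/2}$ by linear minimization over $C$. Projecting a distant point approximates linear minimization; see Woodstock [14] for Hilbert spaces. Our Theorem 2 only combines these two ideas.

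The exponent $3/2-1/p$ is suggested by applying optimal Hölder-smooth minimization [15] to $\operatorname{dist}(\cdot,C)^p$. The corresponding lower bounds [16] concern general convex functions and do not apply to a projection oracle. Our Algorithm 1 combines the extrapolation of [4, 7] with a Bregman primal–dual step of the kind studied in [17, 18]. The plan of revealing one hidden direction per query comes from Nemirovsky and Yudin [19]. The new ingredient is a convex set for which the exact nearest point map has this property.

Section 2 collects facts from Banach space geometry, and Section 3 defines the problem and the oracle model. Section 4 presents two algorithms. Section 5 proves the upper and lower bounds.

## 2. Preliminaries

Throughout, $E$ is a real 2-uniformly convex and uniformly smooth Banach space with closed unit ball $\mathbb B$. The norms of $E$ and $E^*$ are both written $\|\cdot\|$. The normalized duality mapping $J:E\to E^*$ is the gradient of $\frac12\|\cdot\|^2$. It is a bijection and is uniformly continuous on bounded sets. We use one half of Alber's functional,
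$$V(x,y)=\tfrac12\|x\|^2-\langle Jy,x\rangle+\tfrac12\|y\|^2 .$$

**Lemma 1** ([20]; [7, Lemma 1]). There is $\mu\ge1$ such that $V(x,y)\ge\frac1{2\mu}\|x-y\|^2$ for all $x,y\in E$. In $L_p$, $1<p\le2$, one can take $\mu=1/(p-1)$.

Adding two such inequalities gives
$$\langle Jx-Jy,x-y\rangle\ge\mu^{-1}\|x-y\|^2. \tag{4}$$
Hence $J^{-1}$, the gradient of $\frac12\|\cdot\|^2$ on $E^*$, is $\mu$-Lipschitz, and
$$0\le\|g+v\|^2-\|g\|^2-2\langle v,J^{-1}g\rangle\le\mu\|v\|^2\qquad\forall g,v\in E^*. \tag{5}$$

For a nonempty closed convex set $C$, the points $P_Ca$ and $\Pi_Ca$ minimize $\|y-a\|$ and $V(y,a)$, respectively, over $y\in C$. For the ball, $\Pi_{\mathbb B}a=a/\max\{1,\|a\|\}$.

**Lemma 2** ([6]). A point $y\in C$ equals $P_Ca$ if and only if
$$\langle J(y-a),y'-y\rangle\ge0\qquad\forall y'\in C. \tag{6}$$
If $x^+=\Pi_CJ^{-1}(Jx-g)$, then
$$\langle g,x^+-y\rangle\le V(y,x)-V(y,x^+)-V(x^+,x)\qquad\forall y\in C. \tag{7}$$

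Let $1<p\le2$ and $q=p/(p-1)$. A space is $p$-uniformly smooth if its modulus of smoothness is $O(t^p)$. The space $L_p$ has this property. Put $\psi(g)=\|g\|^q/q$ on $E^*$ and
$$W(h,g)=\psi(h)-\psi(g)-\langle h-g,\nabla\psi(g)\rangle .$$
Here $\nabla\psi(g)=\|g\|^{q-2}J^{-1}g$. Its inverse is $s\mapsto\|s\|^{p-2}Js$, with value $0$ at $0$.

**Lemma 3.** If $E$ is $p$-uniformly smooth, there are $c_1,c_2>0$ such that
$$c_1\|h-g\|^q\le W(h,g)\le c_2\max\{\|g\|,\|h\|\}^{q-2}\|h-g\|^2 .$$

**Proof.** The left inequality is Xu's inequality [20] in the $q$-uniformly convex space $E^*$. Let $R=\max\{\|g\|,\|h\|\}$. The function $\frac{q-1}2R^{q-2}s^2-s^q/q$ is convex and nondecreasing on $[0,R]$. Its composition with the norm is therefore convex on the ball of radius $R$. The gradient inequality for this composition and (5) give the right inequality with $c_2=\mu(q-1)/2$. ■

We also use standard facts about Bochner spaces. For reflexive $X$ we have $L_p(X)^*=L_q(X^*)$. If $X$ is uniformly smooth, so is $L_2(X)$, by [21] and duality. In $L_2(X)$ the mapping $J$ acts pointwise. By integration, Lemma 1 passes from $X$ to $L_2(X)$ with the same $\mu$, and 2-uniform convexity and 2-uniform smoothness pass as well.

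## 3. Variational inequalities

We consider (1) under the following assumptions:

- $C\subseteq\mathbb B$ is nonempty, closed and convex;
- $A:\mathbb B\to E^*$ is monotone and 1-Lipschitz;
- $\|A0\|\le M$, where $M\ge1$.

A problem with radius $R$ and Lipschitz constant $L$ reduces to this one by scaling. Then $M$ bounds $\|A0\|/(LR)$, and all gaps are multiplied by $LR^2$. Unlike [7], we impose the conditions on $A$ on the whole ball. This is a restriction for the upper bounds, and it strengthens the lower bounds.

As in [7], accuracy is measured by
$$\operatorname{Gap}(x)=\sup_{y\in C}\langle Ay,x-y\rangle\ge0,\qquad x\in C.$$
For $x\notin C$ we put $\operatorname{Gap}(x)=+\infty$.

A *method with $N$ metric projections* knows $E$ and $A$ completely, but does not know $C$. It chooses queries $a_1,\dots,a_N\in E$, receives the answers $P_Ca_k$, and returns a point $a_{N+1}$. Each $a_k$ is an arbitrary measurable function of a random seed and the earlier answers. Neither the size of the queries nor the amount of computation is limited. Define
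$$\operatorname{Err}_N(E,M)=\sup_{A\text{ affine}}\ \inf_{\text{methods}}\ \sup_C\ \mathbf E\operatorname{Gap}(a_{N+1}),\qquad \operatorname{Err}_N(E)=\sup_{M\ge1}\operatorname{Err}_N(E,M),$$
where $A$ and $C$ satisfy the assumptions above.

## 4. Algorithms

The first algorithm runs operator extrapolation on the ball and treats the constraint $x\in C$ by a multiplier $g_n$.

**Algorithm 1. Operator extrapolation with metric projections.**

Choose $\lambda,b>0$. Set $x_0=0$, $g_0=-A0$, $s_0=b\nabla\psi(g_0)$ and $F_0=F_{-1}=0$. For $n=0,\dots,N-1$:

1. Compute $x_{n+1}=\Pi_{\mathbb B}J^{-1}\big(Jx_n-\lambda(2F_n-F_{n-1})\big)$.
2. Compute $y_{n+1}=P_C(x_{n+1}+s_n)$ and $s_{n+1}=s_n+x_{n+1}-y_{n+1}$.
3. Set $g_{n+1}=(\nabla\psi)^{-1}(s_{n+1}/b)$ and $F_{n+1}=Ax_{n+1}+g_{n+1}$.

Return $\hat y=\frac1N\sum_{n=1}^Ny_n$.

Each iteration uses one value of $A$ and one metric projection onto $C$.

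The second algorithm is for $Ax=Sx+A0$ with linear $S$. Define $S^*:E\to E^*$ by $\langle S^*x,y\rangle=\langle Sy,x\rangle$.

**Algorithm 2. Projections of distant points** (after [13, 14]).

Choose $\lambda,R>0$. Set $x_1=0$. For $n=1,\dots,N$:

1. Compute $y_n=P_C(-RJ^{-1}Ax_n)$.
2. Compute $x_{n+1}=\Pi_{\mathbb B}J^{-1}\big(Jx_n-\lambda S^*(x_n-y_n)\big)$.

Return $\hat y=\frac1N\sum_{n=1}^Ny_n$.

## 5. Analysis

We begin with the upper bounds. The first does not require $A$ to be affine.

**Theorem 1.** Let $E$ be 2-uniformly convex and $p$-uniformly smooth, $1<p\le2$, and let the assumptions of Section 3 hold. Put
$$\vartheta=(M^{q-2}/N)^{1/q},\qquad \lambda=\frac1{4\mu\vartheta\sqrt N},\qquad b=\frac{\mu\lambda\vartheta^{2-q}}{c_1}.$$
Then Algorithm 1 gives $\operatorname{Gap}(\hat y)\le c\,M^{2/p-1}N^{1/p-3/2}$, where $c$ depends only on $E$ and $p$.

**Proof.** Since $\vartheta\sqrt N\ge1$, we have $\lambda\le1/(4\mu)$. Fix $y\in C$ and write $x_{N+1}=y$. Put $\xi_n=\|x_n-x_{n-1}\|$ and $\delta_n=\|g_n-g_{n-1}\|$, so that $\|F_n-F_{n-1}\|\le\xi_n+\delta_n$. Applying (7) to step 1 and summing by parts gives
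$$\sum_{n=1}^N\langle F_n,x_n-y\rangle\le\frac{V(y,0)}\lambda-\frac1\lambda\sum_{n=1}^{N+1}V(x_n,x_{n-1})+\sum_{n=1}^N\langle F_n-F_{n-1},x_n-x_{n+1}\rangle .$$
We have
$$\sum_{n=1}^N\xi_n\xi_{n+1}\le\frac1{4\mu\lambda}\sum_{n=1}^{N+1}\xi_n^2,\qquad \delta_n\xi_{n+1}\le\frac{\xi_{n+1}^2}{4\mu\lambda}+\mu\lambda\delta_n^2 .$$
Together with Lemma 1, this yields
$$\sum_{n=1}^N\langle F_n,x_n-y\rangle\le\frac1{2\lambda}+\mu\lambda\sum_{n=1}^N\delta_n^2. \tag{8}$$

Next, $x_n-y_n=b(\nabla\psi(g_n)-\nabla\psi(g_{n-1}))$. The three-point identity for $W$ and Lemma 3 give
$$\sum_{n=1}^N\langle-Ay-g_n,x_n-y_n\rangle\le bW(-Ay,-A0)-bc_1\sum_{n=1}^N\delta_n^q. \tag{9}$$
The $n$-th terms on the left of (8) and (9) add up to
$$\langle Ay,y_n-y\rangle+\langle Ax_n-Ay,x_n-y\rangle+\langle g_n,y_n-y\rangle .$$
The second term is nonnegative by monotonicity. The third is nonnegative by (6), because $g_n$ is a nonnegative multiple of $J(x_n+s_{n-1}-y_n)$.

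By the choice of $b$, the difference $\mu\lambda\delta_n^2-bc_1\delta_n^q$ is nonpositive for $\delta_n\ge\vartheta$, and is at most $\mu\lambda\vartheta^2$ otherwise. Lemma 3 gives $W(-Ay,-A0)\le c_2(2M)^{q-2}$. Hence
$$N\langle Ay,\hat y-y\rangle\le\frac1{2\lambda}+\Big(\frac{2^{q-2}c_2}{c_1}+1\Big)\mu\lambda N\vartheta^2\le c\,\vartheta\sqrt N .$$
It remains to note that $\vartheta/\sqrt N=M^{2/p-1}N^{1/p-3/2}$. ■

**Theorem 2.** Let the assumptions of Section 3 hold and let $A$ be affine. Take $\lambda=1/(2\sqrt{\mu N})$ and $R$ sufficiently large in terms of $E,M,N$. Then Algorithm 2 gives $\operatorname{Gap}(\hat y)\le3\sqrt{\mu/N}$.

**Proof.** Let $y\in C$. By (6), $\langle J(J^{-1}Ax_n+y_n/R),y_n-y\rangle\le0$. Since $J$ is uniformly continuous on bounded sets, $\langle Ax_n,y_n-y\rangle\le N^{-1/2}$ for large $R$.

Put $G_n=S^*(x_n-y_n)$, so that $\|G_n\|\le2$. By monotonicity of $S$,
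$$\langle Ay,y_n-y\rangle\le N^{-1/2}+\langle S(y-x_n),y_n-y\rangle\le N^{-1/2}+\langle G_n,x_n-y\rangle .$$
By (7) and Lemma 1, $\lambda\langle G_n,x_n-y\rangle\le V(y,x_n)-V(y,x_{n+1})+2\mu\lambda^2$. Thus $\sum_n\langle G_n,x_n-y\rangle\le2\sqrt{\mu N}$, and the claim follows. ■

We turn to the lower bounds. Both come from one construction.

Let $\Omega=\{-1,1\}^{\mathbb N}$ carry the uniform product measure, and let $r_i$ be the coordinate functions. Binary expansion identifies this measure space with $[0,1]$. Let $E=L_p(\Omega;X)$, $1<p\le2$, satisfy the standing assumptions of Section 2. We will need the cases $X=\ell_p^2$ and $p=2$.

Fix $e,f\in X$ and $e^*,f^*\in X^*$ with
$$\langle e^*,e\rangle=\langle f^*,f\rangle=1,\quad \langle e^*,f\rangle=\langle f^*,e\rangle=0,\quad \|e\|=\|e^*\|=\|f^*\|=1,\quad\|f\|\le2 .$$
We identify these vectors with constant functions. For $x\in E$ put
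$$T(x)=M\int\langle e^*,x\rangle,\qquad u_i(x)=\int r_i\langle e^*,x\rangle,\qquad z_i(x)=\int r_i\langle f^*,x\rangle .$$

Let $\sigma_i$ be the isometry of $E$, and of $E^*$, induced by changing the sign of the $i$-th coordinate. Let $O_i=(I-\sigma_i)/2$ extract the odd part. Functions of finitely many coordinates are dense, so $\|O_ix\|\to0$ as $i\to\infty$ for every $x$ in $E$ or $E^*$. Since $J$ commutes with $\sigma_i$, inequality (4) gives
$$\langle Jx,O_ix\rangle=\tfrac14\langle Jx-J\sigma_ix,x-\sigma_ix\rangle\ge\mu^{-1}\|O_ix\|^2\ge\mu^{-1}z_i(x)^2. \tag{10}$$

By Khintchine's inequality in $L_q$, the maps $Ux=(u_i(x))_i$ and $Zx=(z_i(x))_i$ act from $E$ to $\ell_2$ with norm at most $\beta=\sqrt{q-1}$. Put $\ell=1/(2\beta^2)$ and define
$$\langle Ax,y\rangle=T(y)+\ell\big[(Zx,Uy)_{\ell_2}-(Ux,Zy)_{\ell_2}\big]. \tag{11}$$
This operator is affine with skew-symmetric linear part. It is monotone and 1-Lipschitz, and $\|A0\|=M$.

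The feasible sets depend on parameters $K\ge1$ and $0<\gamma\le1/(4K)$. Put
$$m=N+1,\qquad\alpha=\frac{\ell}{256\sqrt m},\qquad\tau=\frac\alpha{8m},\qquad\eta=\alpha\gamma,\qquad\eta_j=\eta-3j\gamma\tau .$$
Define the norm $[x]=\|Ux\|_2+4\eta\|x\|$, which is invariant under every $\sigma_i$, and the closed convex cones
$$D_i=\{v\in E:\ \sigma_iv=-v,\ z_i(v)=0,\ \|v\|\le Ku_i(v)\}.$$
On $D_i$ the functionals $T$, all $z_l$, and all $u_l$ with $l\ne i$ vanish. Also, $\sigma_lD_i=D_i$ for $l\neq i$.

Let $i_1<\dots<i_k$, where $k\le m$. For $y\in E$ and $v_j\in D_{i_j}$ write
$$w_j=u_{i_j}(v_j)\ge0,\qquad\Phi=\tau\sum_{j=1}^k\big(\alpha w_j+2\gamma(z_{i_j}(y)-\tau)_+\big),\qquad t=T(y)-\Phi .$$
The set $C_k$ consists of all $y$ for which there exist such $v_1,\dots,v_k$, called *witnesses*, with
$$t+\alpha(2w_1+\dots+2w_{j-1}+w_j)+\gamma z_{i_j}(y)\ge\eta_j\qquad(j=1,\dots,k), \tag{12}$$
$$[\,y-v_1-\dots-v_k\,]\le t, \tag{13}$$
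$$T(y)+\alpha(w_1+\dots+w_k)\le2\eta. \tag{14}$$

The idea is as follows. Constraint $j$ in (12) can be met by raising either $w_j$ or $z_{i_j}$. A point with small gap must raise the $z$-coordinates, and so must find the hidden indices. The nearest point prefers to raise $w_j$. Because of the factor 2, this satisfies all later constraints as well, and their indices stay hidden.

**Lemma 4.** Each $C_k$ is a nonempty closed convex subset of $\mathbb B$, and (12)–(14) imply $\Phi\le\eta$. For the operator (11) and $C=C_m$, every $y$ with $|z_{i_m}(y)|\le\tau$ has $\operatorname{Gap}(y)\ge\ell\eta/8$.

**Proof.** By (13) and (14), $0\le t\le T(y)\le2\eta$. Hence $\|y-\sum v_j\|\le1/2$ and $\sum\|v_j\|\le2K\gamma\le1/2$. Thus $\|y\|\le1$ and $\Phi\le\tau(2\eta+2m\gamma)\le\eta$.

The quantity $t$ is concave in $(y,v_1,\dots,v_k)$. The admissible tuples therefore form a bounded closed convex set, which is weakly compact. So $C_k$ is closed and convex.

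Put $h=\ell\eta/8$ and
$$y^\circ=\frac hMe+\alpha\sum_{j=1}^kr_{i_j}f,$$
with zero witnesses. Then $T(y^\circ)=h$, $Uy^\circ=0$, $\gamma z_{i_j}(y^\circ)=\eta$, and
$$[y^\circ]+\Phi\le4\eta h+8\eta\alpha\sqrt m+2m\tau\eta\le\tfrac34h .$$
So $y^\circ\in C_k$.

Now let $k=m$, $y\in C_m$ and $|z_{i_m}(y)|\le\tau$. The last constraint in (12) gives $t+2\alpha\sum w_j\ge\eta-(3m+1)\gamma\tau\ge\eta/2$. By (13), $\sum u_{i_j}(y)\ge\sum w_j-\sqrt m\,t$. Therefore
$$\langle Ay^\circ,y-y^\circ\rangle=T(y)-h+\ell\alpha\sum_ju_{i_j}(y)\ge\frac\ell2\Big(t+2\alpha\sum_jw_j\Big)-h\ge\frac{\ell\eta}8 .\qquad■$$

The geometry of $E$ enters through one condition. Call $x\in E$ *admissible* if $g=Jx$ and $\Lambda=\langle g,e\rangle$ satisfy
$$|\langle g-\Lambda e^*,v\rangle|\le\frac\Lambda M\big(2\|Uv\|_2+8\gamma\|v\|\big)\qquad\forall v\in E. \tag{15}$$

**Condition (H).** For every admissible $x$ and every $i$, there is $\omega\in D_i$ with $u_i(\omega)=1$ and
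$$\frac{4\gamma}\alpha|z_i(x)|\,|\langle g,\omega\rangle|\le\langle g,O_ix\rangle+\frac{\tau\gamma\Lambda}M|z_i(x)|. \tag{16}$$

For $x=0$ one can take $\omega=r_ie$. Every other admissible $x$ has $\Lambda>0$ and may be multiplied by any positive number when (H) is checked.

**Lemma 5.** Assume (H). Let $a\in E$ satisfy
$$\|O_{i_k}a\|\le\frac{\alpha\tau^2}{2\mu(1+\|a\|)}. \tag{17}$$
Then $y=P_{C_k}a$, with any choice of witnesses, satisfies
$$t+2\alpha(w_1+\dots+w_k)\ge\eta_k-2\gamma\tau. \tag{18}$$

**Proof.** Suppose that (18) fails. Write $i=i_k$, $O=O_i$, $\zeta=z_i(y)$, $x=y-a$, $g=Jx$ and $\Lambda=\langle g,e\rangle$. Constraint (12) with $j=k$ gives
$$\gamma\zeta>\alpha w_k+2\gamma\tau. \tag{19}$$
Since $\Phi\le\eta$, inequality (14) is strict. We apply (6) to two perturbations of $y$.

*First perturbation.* Let $T(v)=0$ and $\rho=2\|Uv\|_2+4\gamma\|v\|$. Replace $y$ by $y+s(v+\rho e/M)$, $s>0$, keeping the witnesses.

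As $2m\tau\le1$, the value $t$ increases by at least $s(\rho-\gamma\|v\|)$. Each term $\gamma z_{i_j}$ decreases by at most $s\gamma\|v\|$, so (12) is preserved. As $4\eta\le\gamma\le1/2$, the left side of (13) increases by at most
$$s\big(\|Uv\|_2+\gamma\|v\|+\rho/2\big)=s(\rho-\gamma\|v\|).$$
Thus the new point lies in $C_k$ for small $s$. Using (6) for $v$ and $-v$, we get $|\langle g,v\rangle|\le\Lambda\rho/M$.

For arbitrary $v$, apply this to $v-T(v)e/M$, whose norm is at most $2\|v\|$. This gives (15), so $x$ is admissible. Let $\omega$ be given by (H).

*Second perturbation.* Put $w'=w_k+\gamma\zeta/\alpha$ and $b=\tau\gamma\zeta/2$. Define
$$y'=y-Oy+w'\omega-\frac bMe,\qquad v_j'=v_j-Ov_j\ \ (j<k),\qquad v_k'=w'\omega .$$
Move the tuple $(y,v_1,\dots,v_k)$ a fraction $s\le1/2$ of the way to $(y',v_1',\dots,v_k')$. The witnesses stay in their cones.

For $j<k$, the values $w_j$ and $z_{i_j}$ do not change. The coordinate $z_i$ becomes $(1-s)\zeta>\tau$, and $\alpha w_k+\gamma z_i$ stays constant. Hence $\Phi$ decreases by $2sb$, $T$ decreases by $sb$, and $t$ increases by $sb$. In particular, (12) is preserved.

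With $\tilde y=y-\sum v_j$ we have
$$y'-\sum_jv_j'=\frac{\tilde y+\sigma_i\tilde y}2-\frac bMe .$$
The norm $[\cdot]$ of this vector is at most $[\tilde y]+b$, so (13) is preserved by convexity. Finally, (14) holds for small $s$.

By (6), $\langle g,y'-y\rangle\ge0$. Since $w'\le2\gamma\zeta/\alpha$ by (19), we obtain
$$\langle g,Oy\rangle+\frac{\tau\gamma\Lambda}{2M}\zeta\le\frac{2\gamma}\alpha\zeta\,|\langle g,\omega\rangle| .$$

Let $\theta=\|Oa\|$. Replace $Oy$ by $Ox$ and $\zeta$ by $|z_i(x)|$ in the last inequality. Since $\|\omega\|\le K$, the total error is at most
$$\theta\|g\|(2+2K\gamma/\alpha)\le\theta\|g\|/\alpha .$$
Bounding the right side by one half of (16), and using (17) and $\|g\|\le1+\|a\|$, we get
$$\langle g,Ox\rangle\le2\theta\|g\|/\alpha\le\tau^2/\mu .$$
But $z_i(x)\ge\zeta-\theta>\tau$, which contradicts (10). ■

**Lemma 6.** Let $y=P_{C_k}a$ satisfy (18). Put $g=J(y-a)$ and $\lambda_0=\tau\alpha/(M+\beta+1)$. Suppose that
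$$|z_{i_l}(y)|\le\tau,\qquad K\|O_{i_l}g\|\le\lambda_0\|g\| \tag{20}$$
for $l=k+1,\dots,m$. Then $P_{C_m}a=y$.

**Proof.** Add zero witnesses for $l>k$. This does not change $\Phi$. By (18) and (20), the left side of the $l$-th constraint in (12) is at least $\eta_k-3\gamma\tau\ge\eta_l$. Hence $y\in C_m$.

Let $y'\in C_m$ have witnesses $v'_j$. Put
$$w=\sum_{l>k}u_{i_l}(v_l'),\qquad y''=y'-\sum_{l>k}v_l' .$$
With witnesses $v_1',\dots,v_k'$, the point $y''$ satisfies (12)–(14) for $C_k$ with a margin of at least $\tau\alpha w$. For fixed witnesses, the difference of the two sides of each constraint is $(M+\beta+1)$-Lipschitz in the point. So $C_k$ contains the ball of radius $\lambda_0w$ about $y''$.

By (6), it follows that $\langle g,y''-y\rangle\ge\lambda_0w\|g\|$. On the other hand,
$$\sum_{l>k}|\langle g,v_l'\rangle|=\sum_{l>k}|\langle O_{i_l}g,v_l'\rangle|\le\lambda_0w\|g\| .$$
Thus $\langle g,y'-y\rangle\ge0$, and (6) gives $P_{C_m}a=y$. ■

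**Lemma 7.** Assume (H), and let $A$ be the operator (11). For every method with $N$ metric projections and every $\delta>0$, there are indices $i_1<\dots<i_m$ such that on $C=C_m$
$$\operatorname{Gap}(a_{N+1})\ge\frac{\ell^2\gamma}{2048\sqrt{N+1}}$$
with probability at least $1-\delta$.

**Proof.** We simulate the method, answering its $j$-th query by $y_j=P_{C_j}a_j$, and choose the indices one at a time. Once $i_1,\dots,i_{k-1}$ are fixed, the random elements $a_1,y_1,\dots,y_{k-1},a_k$ are defined.

We require $i_k$ to satisfy (17) for $a=a_k$. We also require (20), with $l=k$, for every pair $y=y_j$, $g=J(y_j-a_j)$ with $j<k$. For each seed these requirements hold for all large $i_k$, because odd parts tend to zero. Hence some nonrandom $i_k>i_{k-1}$ satisfies them with probability at least $1-\delta/m$.

With probability at least $1-\delta$, the requirements hold at all $m$ stages. Then Lemmas 5 and 6 give $P_{C_m}a_j=y_j$ for every $j\le N$, so the simulation is the true run on $C_m$. By (17), its output satisfies $|z_{i_m}(a_m)|\le\tau$. Lemma 4 completes the proof. ■

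It remains to verify (H) with $\gamma$ as large as possible.

**Theorem 3.** Let $E=L_p[0,1]$, $1<p<2$, and $M\ge1$. There is an affine monotone 1-Lipschitz operator $A$ with $\|A0\|=M$ and the following property. For every $N\ge1$, every method with $N$ metric projections and every $\delta>0$, there is a nonempty closed convex set $C\subseteq\mathbb B$ on which
$$\operatorname{Gap}(a_{N+1})\ge c_p\min\{N^{-1/2},\ M^{2/p-1}N^{1/p-3/2}\}$$
with probability at least $1-\delta$. The constant $c_p>0$ depends only on $p$.

**Proof.** The space $E$ is isometric to $L_p(\Omega;\ell_p^2)$. Take $e=e^*=(1,0)$, $f=f^*=(0,1)$ and $K=(5\beta)^{q-1}$.

Let $x=(x_1,x_2)$ be admissible with $\|x\|=1$. Then $g=(g_1,g_2)$ with $g_j=\varphi(x_j)$, where $\varphi(s)=|s|^{p-1}\operatorname{sign}s$. Fix $i$, write $O=O_i$, and put
$$\mathcal E=\langle g,Ox\rangle=\int Og_1\,Ox_1+\int Og_2\,Ox_2 .$$
Both integrands are nonnegative, since $\varphi$ is increasing.

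Taking $v=(0,v_2)$ in (15) gives $\|g_2\|_q\le8\gamma/M$. Apply (10) in the scalar space $L_p$, where $\mu=\beta^2$. Since $\|x_2\|_p^{2-p}=\|g_2\|_q^{q-2}$, we obtain
$$z_i(x)^2\le\|Ox_2\|_p^2\le\beta^2\|x_2\|_p^{2-p}\int Og_2\,Ox_2\le\beta^2(8\gamma/M)^{q-2}\mathcal E. \tag{21}$$

Condition (15) also gives $1=\|g\|\le(1+2\beta+8\gamma)\Lambda\le5\beta\Lambda$. By Jensen's inequality, $\Lambda=\int g_1\le\|x_1\|_1^{p-1}$. Hence $\|x_1\|_1\ge1/K$.

The function $\chi=|x_1|+|\sigma_ix_1|$ is $\sigma_i$-invariant, with $\int\chi\ge2/K$ and $\|\chi\|_p\le2$. Therefore $\omega=(r_i\chi/\!\int\chi,\ 0)$ belongs to $D_i$, and $u_i(\omega)=1$.

For real $s,s'$, not both zero,
$$|\varphi(s)-\varphi(s')|\le2|s-s'|\,(|s|+|s'|)^{p-2}.$$
For $s\ge s'\ge0$ this follows from $s^{p-1}-(s')^{p-1}\le s^{p-2}(s-s')$. For opposite signs, bound each term by $(|s|+|s'|)^{p-1}$. The other cases are symmetric.

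Consequently $|Og_1|^2\chi^{2-p}\le2\,Og_1\,Ox_1$ pointwise. By the Cauchy–Schwarz inequality,
$$|\langle g,\omega\rangle|\le\frac K2\int|Og_1|\chi\le\frac K2(2\mathcal E)^{1/2}\Big(\int\chi^p\Big)^{1/2}\le K\sqrt{2\mathcal E}. \tag{22}$$

By (21) and (22), condition (H) holds whenever
$$32K^2\beta^2\gamma^2(8\gamma/M)^{q-2}\le\alpha^2 .$$
We may therefore take $\gamma=c_p'\min\{1,(M^{q-2}/m)^{1/q}\}$ with a small $c'_p>0$. Lemma 7 gives the bound. The operator (11) depends only on $p$ and $M$. ■

**Corollary 1.** For $1<p<2$, relation (3) holds for all $M,N\ge1$. In particular, $\operatorname{Err}_N(L_p[0,1])\asymp N^{-1/2}$. For $N\ge M^{q-2}$, Algorithm 1 is also optimal in order in $L_p[0,1]$ for the whole class of Section 3, including nonlinear operators.

This follows from Theorems 1–3. In Bochner spaces we now identify the property of the norm that decides between the rates $1/N$ and $1/\sqrt N$.

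**Theorem 4.** Let $X\neq\{0\}$ be a separable, 2-uniformly convex and uniformly smooth Banach space, and let $E=L_2([0,1];X)$. With constants depending only on $X$,
$$\operatorname{Err}_N(E)\asymp\begin{cases}N^{-1},&\text{if }X\text{ is 2-uniformly smooth},\\ N^{-1/2},&\text{otherwise}.\end{cases}$$

**Proof.** The upper bounds are Theorem 1 with $p=2$ and Theorem 2. For the lower bounds we may assume $\dim X\ge2$, since $L_2$ is isometric to $L_2(\ell_2^2)$. We use the construction with $p=2$, $\beta=1$, $K=2$ and
$$M\ge M_0:=288\mu/(\alpha\tau).$$

*Reduction of (H).* Let $x$ be admissible with $\Lambda=1$. Since $e^*=Je$ and $J^{-1}$ is $\mu$-Lipschitz, (15) gives
$$\|g-e^*\|\le4/M,\qquad\|x-e\|\le4\mu/M\le1/10. \tag{23}$$
Fix $i$ and write $O=O_i$, $\bar x=x-Ox$ and $z=z_i(x)$. Put
$$b_1=\int\langle e^*,x\rangle,\qquad b_2=\int\langle f^*,x\rangle,\qquad\omega=r_i(\bar x-b_2f)/b_1 .$$
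By (23), both $|b_1-1|$ and $|b_2|$ are at most $4\mu/M$. Thus $\|\omega\|\le2$, $u_i(\omega)=1$ and $z_i(\omega)=0$, so $\omega\in D_i$.

For $\xi,\xi'\in X$ we have the identity
$$\langle J\xi-J\xi',\xi+\xi'\rangle=2(\|\xi\|^2-\|\xi'\|^2)-\langle J\xi+J\xi',\xi-\xi'\rangle .$$
Its right side is at most $3(\|\xi\|+\|\xi'\|)\|\xi-\xi'\|$ in absolute value. Applying this pointwise to $x$ and $\sigma_ix$ gives
$$|\langle g,r_i\bar x\rangle|=|\langle Og,r_i\bar x\rangle|\le3\|x\|\,\|Ox\| .$$
Also, $|\langle g,r_if\rangle|=|\langle g-e^*,r_if\rangle|\le8/M$. Hence
$$|\langle g,\omega\rangle|\le4\|Ox\|+36\mu/M^2 .$$
By (10) and $M\ge M_0$, inequality (16) follows from
$$\frac{16\gamma}\alpha|z|\,\|Ox\|\le\frac{\|Ox\|^2}\mu+\frac{\tau\gamma}{2M}|z|. \tag{24}$$

*The bound $1/N$.* Choose a unit vector $e$, put $e^*=Je$, and choose a unit functional $f^*$ vanishing at $e$. Put $f=J^{-1}f^*-\langle e^*,J^{-1}f^*\rangle e$. These vectors meet the requirements of the construction. Since $|z|\le\|Ox\|$, inequality (24) holds for $\gamma=\alpha/(16\mu)$. Lemma 7 gives $\operatorname{Err}_N(E)\ge c/(\mu N)$.

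*The bound $1/\sqrt N$.* Suppose that $X$ is not 2-uniformly smooth, so that $X^*$ is not 2-uniformly convex. For every $\nu\in(0,1/2]$ there are then a unit vector $e^*\in X^*$ and $h\in X^*$ with
$$\|e^*+h\|^2+\|e^*-h\|^2-2<\frac{\nu^2}{16}\|h\|^2 .$$
Indeed, the reverse inequality for all $e^*$ and $h$ would imply 2-uniform convexity by homogeneity.

Put $e=J^{-1}e^*$ and
$$\Delta(v)=\|e^*+v\|^2-1-2\langle v,e\rangle .$$
This function is convex, with $\Delta(v)\ge\langle v,e\rangle^2$ and $\Delta(se^*)=s^2$. In particular, $\langle h,e\rangle^2\le\Delta(\pm h)\le\nu^2\|h\|^2/16$.

Write $(h-\langle h,e\rangle e^*)/2=\rho f^*$ with $\|f^*\|=1$. Then $\rho\ge\|h\|/4>0$ and $\langle f^*,e\rangle=0$. Convexity gives
$$\Delta(\pm\rho f^*)\le\tfrac12\big(\Delta(\pm h)+\langle h,e\rangle^2\big)\le\nu^2\rho^2 .$$
Moreover, $2\rho^2\le\|e^*+\rho f^*\|^2+\|e^*-\rho f^*\|^2\le2+2\nu^2\rho^2$, so $\rho\le2$. Define $f$ as before, and take
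$$\gamma=\frac18,\qquad M=\frac1{\nu\rho}\ge\frac1{2\nu}.$$
For small $\nu$ we have $M\ge M_0$.

Define $\Delta$ on $E^*$ by the same formula. By integration, $\Delta(\pm\rho r_if^*)\le\nu^2\rho^2=M^{-2}$. The gradient of $\Delta$ at $v=g-e^*$ is $2(x-e)$. By convexity, (5) and (23),
$$\pm\rho z\le\Delta\big(v\pm\tfrac12\rho r_if^*\big)-\Delta(v)\le\tfrac12\Delta(2v)+\tfrac12\Delta(\pm\rho r_if^*)\le\frac{33\mu}{M^2}.$$
Hence $M|z|\le33\mu\nu$.

For $\gamma=1/8$, the left side of (24) is at most $\|Ox\|^2/\mu+\mu z^2/\alpha^2$. So (24) holds once $\nu$ is small enough that $33\mu\nu\le\tau\alpha^2/(16\mu)$. Lemma 7 now gives $\operatorname{Err}_N(E)\ge c/\sqrt N$. In both cases the operator was chosen independently of the method. ■

**Corollary 2.** For every $\delta>0$, an infinite-dimensional separable Hilbert space has a $(1+\delta)$-equivalent norm that is 2-uniformly convex and uniformly smooth, and for which $\operatorname{Err}_N\asymp N^{-1/2}$.

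**Proof.** Take $X=\ell_p^2$ with $p<2$ close to 2. This space is not 2-uniformly smooth, and $L_2([0,1];X)$ is $2^{1/p-1/2}$-isomorphic to a Hilbert space. ■

## 6. Conclusions

The $O(1/\varepsilon)$ estimates of [7] depend essentially on the generalized projection. Consider affine problems in $L_p[0,1]$, $1<p<2$, normalized as in Section 3. For small $\varepsilon$, the optimal number of metric projections has order
$$\min\big\{\varepsilon^{-2},\ M^{(4-2p)/(3p-2)}\,\varepsilon^{-2p/(3p-2)}\big\}.$$
In the spaces $L_2([0,1];X)$ of Theorem 4, an $O(1/\varepsilon)$ bound independent of $M$ survives exactly when the norm is also 2-uniformly smooth. An arbitrarily small change of a Hilbert norm can therefore square this complexity.

Two questions remain open. First, our lower bounds use infinite-dimensional function spaces over a nonatomic measure. They say nothing about $\ell_p$, or about the finite dimension at which the effect appears. Second, for nonlinear operators in $L_p$ with $M^{q-2}>N$, the bounds of Theorems 1 and 3 do not match.
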